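# The Logics of Knowing Why over Algebras of Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic of knowing why of Xu, Wang and Studer, explanations form an algebra which the language never mentions. We ask what the logic can nevertheless detect about this algebra when there are at least two agents. If the self-evident formulas are a schematic axiomatization of classical logic containing the two usual implication axioms, the answer is a single number. Every algebra has a depth $d\in\{0,1,\dots,\omega\}$, and its logic is a decidable system $\mathbb{SKY}_d$. These systems form a strictly descending chain whose limit is the original logic. For arbitrary sets of self-evident tautologies, four explanations suffice for strong completeness of the original logic, and two never do. If all tautologies are self-evident, then four are needed and exactly two four-element algebras work. If none are, there are continuum many logics of algebras.

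## 1 Introduction

Logics of "knowing-wh" usually hide a quantifier inside a modality. In the logic of knowing why of Xu, Wang and Studer [12], $Ky_i\varphi$ says that agent $i$ knows $\varphi$ and that one and the same object explains $\varphi$ in all the worlds she considers possible. As in Fitting's models for justification logic [5], an explanation $s$ of $\varphi\to\psi$ can be applied to an explanation $t$ of $\varphi$, which gives an explanation $s\cdot t$ of $\psi$. A distinguished element $e$ explains a fixed set of self-evident tautologies, the *tautology ground*.

Explanations thus form an algebra. The completeness proof in [12] uses an infinite algebra of terms, and refutes $Ky_i\varphi$ by replacing explanations with longer ones. A concrete account of explanation need not allow this. For example, it may hold that:

- an explanation is a set of laws, and application takes unions;
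- there are only finitely many explanations;
- explanations are linearly ordered, and of any two the deeper one prevails.

This leads to two questions:

1. Over which algebras is the system $\mathbb{SKY}$ of [12] still complete?
2. What are the logics of the other algebras?

The algebra does matter. Suppose that a physician knows why a drug works ($p$) but not why a bridge stands ($q$), while for an engineer it is the other way round:
$$\sigma:=Ky_1p\wedge\neg Ky_1q\wedge Ky_2q\wedge\neg Ky_2p .$$
This is an ordinary case of epistemic dependence in the sense of Hardwig [7]. If the physician knows $\sigma$, then $q$ has an explanation in each of her alternatives, but no explanation works in all of them. This must remain so after the engineer's explanations are combined with her own. If the engineer knows that she knows $\sigma$, the same demand arises again for each explanation he might have.

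We call the number of times an algebra can meet this demand its *depth*. Our main result is that, for the usual Hilbert-style grounds (Definition 3), the depth is all that the logic detects.

The closest earlier work is [12]. Pischke [9] extends its language with announcements and conditional knowing why, again using an infinite algebra of terms. Wei [11] adds grades and further operations in order to treat understanding. Algebras of justifications have been studied for languages that name the justifications explicitly, by Baur and Studer [1] and by Farahmand Parsa and Ghari [4]. Nearest in spirit is Ding [2], who axiomatizes "knowing the dependency" for three choices of the hidden domain of functions. To our knowledge, the two questions above have not been considered.

We assume at least two agents throughout. The results are as follows:

- For Hilbert grounds, we axiomatize the logic of every algebra and of every nonempty class of algebras. These logics form a chain $\mathbb{SKY}_0\supsetneq\mathbb{SKY}_1\supsetneq\cdots\supsetneq\mathbb{SKY}$, and all are decidable.
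- We characterize the algebras over which $\mathbb{SKY}$ is strongly complete for every ground. The smallest are the four-element Boolean semilattice and rock–paper–scissors with a unit.
- For the empty ground, and for the sample ground of [12], there are continuum many logics. So the classification needs some assumption on the ground.

Section 2 defines depth and the proof systems. Section 3 proves the classification. Section 4 compares different grounds, and Section 5 concludes.

## 2 Logics of Explanation Algebras

**Definition 1 (Language).** Fix a countable set $\mathbf I$ of agents containing $1$ and $2$, and countably infinitely many letters. The formulas are
$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_i\varphi\mid Ky_i\varphi .$$

Implication $\varphi\to\psi$ abbreviates $\neg(\varphi\wedge\neg\psi)$ and associates to the right. We fix distinct letters $p,q$. Letters and formulas of the forms $K_i\varphi$ and $Ky_i\varphi$ are *prime*. Tautologies and classical consequence refer to Boolean valuations of the prime formulas. A *substitution* replaces prime formulas by formulas and commutes with $\neg$ and $\wedge$.

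A *ground* $\Lambda$ is a subset of the set $\mathrm{Taut}$ of tautologies. We write $\mathrm{Cn}(\Theta)$ for the closure of $\Theta\cup\Lambda$ under modus ponens.

**Definition 2 (Models).** An *algebra* is a triple $A=(E,\cdot,e)$, where $\cdot$ is a binary operation on $E$ and $e\in E$. An *assignment* is a map $X$ from formulas to subsets of $E$ such that:

- (I) if $s\in X(\varphi\to\psi)$ and $t\in X(\varphi)$, then $s\cdot t\in X(\psi)$;
- (II) $e\in X(\lambda)$ for all $\lambda\in\Lambda$.

A *model over $A$* is a Kripke model $(W,\{R_i\},V)$ with equivalence relations $R_i$, together with an assignment $X_w$ for each world $w$. We say that $t$ *explains* $\varphi$ at $w$ if $t\in X_w(\varphi)$. It is an *$i$-explanation* of $\varphi$ at $w$ if it explains $\varphi$ throughout the class $R_i(w)$. The truth conditions are the usual ones, together with
$$w\vDash Ky_i\varphi\iff w\vDash K_i\varphi\text{ and }\varphi\text{ has an $i$-explanation at }w.$$

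This is the semantics of [12], where $t\in X_w(\varphi)$ is written $w\in\mathcal E(t,\varphi)$. We do not require different terms to have different values. Any set of requirements $t\in X(\psi)$ generates a least assignment. Its explanations are the values of derivations by modus ponens from these labelled premises and from members of $\Lambda$ labelled $e$.

The system $\mathbb{SKY}$ consists of S5 for each $K_i$ and the following axioms:

| Name | Axiom |
|---|---|
| DISTY | $Ky_i(\varphi\to\psi)\to Ky_i\varphi\to Ky_i\psi$ |
| PRES | $Ky_i\varphi\to K_i\varphi$ |
| 4YK | $Ky_i\varphi\to K_iKy_i\varphi$ |
| NECKY | $Ky_i\lambda$, for $\lambda\in\Lambda$ |

The system $\mathbb{SKYI}$ adds $\chi\to Ky_i\chi$ for $\chi$ of the forms $K_i\varphi$, $\neg K_i\varphi$, $Ky_i\varphi$ and $\neg Ky_i\varphi$. A model is *introspective* if these extra axioms hold at all its worlds. By [12], $\mathbb{SKY}$ is sound for all models and $\mathbb{SKYI}$ for the introspective ones.

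The *logic of $A$* is the set of formulas valid in all models over $A$. A system is *complete* over $A$ if every consistent formula is satisfiable over $A$, and *strongly complete* if every consistent set is. For extensions of $\mathbb{SKYI}$, these notions refer to introspective models.

**Definition 3 (Hilbert ground).** A ground is a *Hilbert ground* if it is closed under substitution, $\mathrm{Cn}(\emptyset)=\mathrm{Taut}$, and it contains all instances of
$$\text{(A1) }\varphi\to\psi\to\varphi,\qquad\text{(A2) }(\varphi\to\psi\to\chi)\to(\varphi\to\psi)\to\varphi\to\chi .$$

Examples are $\mathrm{Taut}$ and the instances of any complete list of axiom schemes that includes (A1) and (A2). For a Hilbert ground, $\mathrm{Cn}$ is classical consequence. **In Sections 2 and 3, $\Lambda$ is a Hilbert ground unless stated otherwise.** Let $X^0$ be the least assignment over $A$.

**Lemma 4.** *Any finitely many tautologies have a common explanation in $X^0$.*

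*Proof.* Each tautology has some explanation in $X^0$, since $\mathrm{Cn}(\emptyset)=\mathrm{Taut}$. Put $z=(e\cdot e)\cdot e$. The standard derivation from (A2), (A1), (A1) shows that $z$ explains every formula $\varphi\to\varphi$. It also explains every $\lambda\in\Lambda$, because $\lambda\to\lambda\to\lambda$ is an instance of (A1).

Hence $z\cdot z$ explains $\alpha\to\beta\to\alpha$: read the first $z$ as an identity and the second as (A1). Reading them the other way round shows that $z\cdot z$ also explains $\alpha\to\beta\to\beta$. So if $s$ explains $\alpha$ and $t$ explains $\beta$, then $((z\cdot z)\cdot s)\cdot t$ explains both. This element does not depend on $\alpha$ and $\beta$, and the lemma follows by induction. ∎

This operation resembles the sum of justification logic, whose dispensability is examined in [8] and which [12] deliberately omits. However, it need only act as a sum where *both* arguments explain something.

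**Definition 5 (Depth).** For $a,b\in E$, let $X^{a,b}$ be the least assignment in which $a$ explains $p$ and $b$ explains $q$. Put
$$[b|a]=X^{a,b}(q),\qquad \partial Y=\Big\{a\in E\ \Big|\ \bigcap_{b\in Y}[b|a]=\emptyset\Big\},$$
where the empty intersection is $E$. Let $E_0=E$ and $E_{r+1}=\partial E_r$. The *depth* of $A$, relative to $\Lambda$, is
$$\sup\{r\mid E_r\ne\emptyset\}\in\mathbb N\cup\{\omega\}.$$
A nonempty set $Y$ with $Y\subseteq\partial Y$ is *stable*.

Intuitively, $a\in\partial Y$ means that an agent holding $a$ can know that $q$ has an explanation in $Y$ without knowing why $q$. Since $\partial$ is monotone, the sets $E_r$ decrease and contain every stable set. A finite algebra has depth $\omega$ iff it has a stable set.

**Lemma 6.** *If $X$ is an assignment, $a\in X(\alpha)$ and $b\in X(\beta)$, then $[b|a]\subseteq X(\beta)$. Moreover, $e\in E_r$ whenever $E_r\neq\emptyset$.*

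*Proof.* Let $f$ be a substitution with $f(p)=\alpha$ and $f(q)=\beta$. Then $X\circ f$ is an assignment, and it contains $X^{a,b}$. This gives the first claim. Apply it to $X^{a,b}$, in which $e$ explains a member of $\Lambda$ and $b$ explains $q$. We get $[b|e]\subseteq[b|a]$, so $a\in\partial Y$ implies $e\in\partial Y$. ∎

**Example 7.** Let $C_d=(\{0,\dots,d\},\max,0)$. Every derivation of $q$ in $X^{a,b}$ uses $b$, and $(e\cdot b)\cdot a$ explains $q$ by (A1). So $[b|a]=\{b,\max(a,b)\}$. It follows that $\partial\{0,\dots,k\}=\{0,\dots,k-1\}$, and $C_d$ has depth $d$.

By the same calculation, $(\mathbb N,\max,0)$ has the stable set $\mathbb N$. In $(\mathbb N\cup\{\infty\},\min,\infty)$ we have $E_r=\{r,r+1,\dots,\infty\}$ and $\partial\{\infty\}=\emptyset$. This algebra has depth $\omega$ but no stable set.

We now express iterated dependence in the language.

**Definition 8 (Systems).** Given a finite set $\Phi$ of formulas and a finite set $J$ of agents, put $D^0_i=\top$ and
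$$P^r(\varphi)=\bigvee_{\substack{\Psi\subseteq\Phi\\ \varphi\in\mathrm{Cn}(\Psi)}}\ \bigwedge_{\psi\in\Psi}\ \bigvee_{j\in J}(Ky_j\psi\wedge D^r_j),\qquad 
D^{r+1}_i=\bigvee_{\varphi\in\Phi}\big(\neg Ky_i\varphi\wedge K_iP^r(\varphi)\big).$$
For $d\in\mathbb N$, the systems $\mathbb{SKY}_d$ and $\mathbb{SKYI}_d$ add to $\mathbb{SKY}$ and $\mathbb{SKYI}$ the *bounded dependence* axioms
$$\neg D^{d+1}_i\qquad\text{for all }i,\Phi,J.$$
We put $\mathbb{SKY}_\omega=\mathbb{SKY}$ and $\mathbb{SKYI}_\omega=\mathbb{SKYI}$.

Thus $i$ is dependent to order $r+1$ if she does not know why some $\varphi$ holds, but knows that it follows from the knowledge-why of agents who are dependent to order $r$. For example, $\mathbb{SKY}_0$ proves $K_iKy_j\varphi\to Ky_i\varphi$. The theorems of $\mathbb{SKY}_d$ are the same for all Hilbert grounds.

Induction on $r$ gives two monotonicity facts in $\mathbb{SKY}$:

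- (M1) $D^{r+1}_i$ implies $D^r_i$.
- (M2) $D^r_i$ and $P^r(\varphi)$ imply their counterparts for larger $\Phi$ and $J$.

**Theorem 9 (Classification).** *Let $\Lambda$ be a Hilbert ground and let $A$ have depth $d$.*

1. *The logic of $A$ is $\mathbb{SKY}_d$.*
2. *$\mathbb{SKY}_d$ is strongly complete over $A$ iff $d$ is finite or $A$ has a stable set. In these cases $\mathbb{SKYI}_d$ is also sound and strongly complete for the introspective models over $A$.*
3. *$\mathbb{SKY}_0\supsetneq\mathbb{SKY}_1\supsetneq\cdots$, and the intersection of this chain is $\mathbb{SKY}$.*

Consequently, the logic of a nonempty class of algebras is $\mathbb{SKY}_d$, where $d$ is the supremum of their depths.

## 3 Soundness and Completeness

**Lemma 10 (Soundness).** *If $w\vDash D^r_i$ in a model over $A$, then every $i$-explanation at $w$, of any formula, belongs to $E_r$. Hence $\neg D_i^{d+1}$ is valid over algebras of finite depth $d$.*

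*Proof.* We use induction on $r$, the case $r=0$ being trivial. Suppose that $w\vDash\neg Ky_i\varphi\wedge K_iP^r(\varphi)$ with $\varphi\in\Phi$, and let $a$ be an $i$-explanation at $w$. Towards a contradiction, suppose that some $x$ lies in $[b|a]$ for all $b\in E_r$.

Let $n=|\Phi|$. By Lemma 4, some $\kappa$ explains in $X^0$ all tautologies of the form $\psi_1\to\cdots\to\psi_n\to\varphi$ with $\psi_1,\dots,\psi_n\in\Phi$.

Take any $v\in R_i(w)$, and let $\Psi$ witness $P^r(\varphi)$ at $v$. The set $\Psi$ is nonempty, for otherwise $\varphi$ would be a tautology and $Ky_i\varphi$ would hold. For each $\psi\in\Psi$ there is an agent $j$ with $v\vDash Ky_j\psi\wedge D^r_j$. By the induction hypothesis, a $j$-explanation $b$ of $\psi$ at $v$ lies in $E_r$. Lemma 6 then gives $x\in[b|a]\subseteq X_v(\psi)$.

List $\Psi$, with repetitions, as $\psi_1,\dots,\psi_n$. We see that $\varphi$ is true at $v$ and is explained there by $(\cdots(\kappa\cdot x)\cdots)\cdot x$, with $n$ occurrences of $x$. This element does not depend on $v$, so $w\vDash Ky_i\varphi$, a contradiction.

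The last claim follows because $e$ is always an $i$-explanation of the members of $\Lambda$. ∎

For completeness, we first decide what the agents know why and then supply the explanations. The next two definitions and Lemma 13 apply to every ground.

**Definition 11 (Skeleton).** A *skeleton* is an S5 Kripke model with sets of formulas $T_i(w)=\mathrm{Cn}(T_i(w))$ that are constant on $R_i$-classes. In it, $Ky_i\varphi$ is true at $w$ iff $\varphi\in T_i(w)$. We require all members of $T_i(w)$ to be true at $w$.

Skeletons are a variant of awareness structures [3], and are close to the alternative semantics of [12] with the terms forgotten. Clearly $\mathbb{SKY}$ is sound for them. We need two examples.

- The *canonical skeleton* of one of our systems consists of its maximal consistent sets. We put $\Gamma R_i\Delta$ iff $\{\chi\mid K_i\chi\in\Gamma\}\subseteq\Delta$, and $T_i(\Gamma)=\{\varphi\mid Ky_i\varphi\in\Gamma\}$. With the usual valuation, the standard S5 argument shows that truth is membership. The conditions on $T_i$ follow from DISTY, NECKY, 4YK and PRES.
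- The *two-expert skeleton* has one world, where all letters are true. Here $T_1$ and $T_2$ are the sets of classical consequences of $p$ and of $q$ respectively, and $T_j=\mathrm{Taut}$ for the other agents. It satisfies $\sigma$.

**Definition 12 (Labelled model).** Fix a skeleton and a function $\ell$ which assigns an element $\ell(t,\psi)\in E$ to each $t\in E$ and formula $\psi$. Let $S$ be a nonempty set of triples $s=(w,c,m)$, with $w$ a world of the skeleton, $c:\mathbf I\to E$ and $m:\mathbf I\to\mathbb N$. We make $S$ a model over $A$ as follows:

- $s$ has the valuation of $w$;
- $(w,c,m)R_i(w',c',m')$ iff $wR_iw'$, $c_i=c'_i$ and $m_i=m'_i$;
- $X_s$ is the least assignment in which $\ell(c_j,\psi)$ explains $\psi$, for all $j$ and all $\psi\in T_j(w)$.

We omit $m$ when it is identically zero. Call $s$ *good* if, for every $i$:

- (G1) every $v\in R_i(w)$ is the first coordinate of a member of $R_i(s)$;
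- (G2) no $\varphi\notin T_i(w)$ has an $i$-explanation at $s$.

**Lemma 13 (Truth Lemma).** *If all worlds reachable from $s=(w,c,m)$ in fewer than $n$ steps are good, then $s$ and $w$ agree on all formulas of modal depth at most $n$.*

*Proof.* We use induction on the formula. In the cases $K_i\varphi$ and $Ky_i\varphi$, the world $s$ is good and the induction hypothesis applies to $\varphi$ throughout $R_i(s)$. So (G1) settles $K_i\varphi$. If $\varphi\in T_i(w)$, then $K_i\varphi$ holds and $\ell(c_i,\varphi)$ is an $i$-explanation of $\varphi$ at $s$. If $\varphi\notin T_i(w)$, then (G2) refutes $Ky_i\varphi$. ∎

The difficulty is (G2). Depth concerns only two letters, whereas a world combines arbitrary theories of arbitrarily many agents. We choose $\ell$ so that the general case reduces to two letters.

Fix $\lambda\in\Lambda$. Call a substitution *simple* if it sends each prime formula to $\top$, $\bot$, $q$ or $\neg q$. A formula $\psi$ has only finitely many images under simple substitutions. By Lemma 4, some $\kappa_\psi$ explains in $X^0$ all tautologies among
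$$p\to f(\psi),\quad \lambda\to f(\psi),\quad q\to f(\psi),\quad f(\psi)\to q\qquad(f\text{ simple}).$$
For the rest of this section, put $\ell(t,\psi)=\kappa_\psi\cdot t$.

**Lemma 14 (Reduction Lemma).** *Let $s=(w,c,m)$, let $H\subseteq\mathbf I$, and suppose that $\varphi\notin\mathrm{Cn}(\bigcup_{j\in H}T_j(w))$.*

1. *If $H=\mathbf I$, then $X_s(\varphi)=\emptyset$.*
2. *If $c_j\in\{a,e\}$ for $j\in H$ and $c_j=b$ for $j\notin H$, then $\kappa_\varphi\cdot t\in[b|a]$ for every $t\in X_s(\varphi)$.*

*Proof.* (1) Only members of $\mathrm{Cn}(\bigcup_{j\in\mathbf I}T_j(w))$ have explanations in $X_s$.

(2) Let $v_1$ be the Boolean valuation given by truth at $w$ in the skeleton. It satisfies every $T_j(w)$. Choose a Boolean valuation $v_0$ which satisfies $T_j(w)$ for all $j\in H$ and falsifies $\varphi$. Define a simple substitution $f$ by sending a prime formula to $\top$, $\bot$, $q$ or $\neg q$ according as its values under $(v_1,v_0)$ are $(1,1)$, $(0,0)$, $(1,0)$ or $(0,1)$. Then every $f(\chi)$ has the value $v_1(\chi)$ when $q$ is true and $v_0(\chi)$ when $q$ is false.

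Let $\psi\in T_j(w)$. If $j\in H$, then $f(\psi)$ is a tautology, so $\kappa_\psi$ explains both $p\to f(\psi)$ and $\lambda\to f(\psi)$. If $j\notin H$, then $q\to f(\psi)$ is a tautology and $\kappa_\psi$ explains it. In all cases,
$$\kappa_\psi\cdot c_j\in X^{a,b}(f(\psi)).$$
Hence the assignment $X^{a,b}\circ f$ contains $X_s$. Finally, $f(\varphi)\to q$ is a tautology because $v_0(\varphi)=0$. So $t\in X_s(\varphi)$ implies $\kappa_\varphi\cdot t\in X^{a,b}(q)$. ∎

Let $d$ be finite, and consider the canonical skeleton of $\mathbb{SKY}_d$ or $\mathbb{SKYI}_d$. Define $\mathrm{rk}_i(\Gamma)$ as the largest $r$ such that $D^r_i\in\Gamma$ for some $\Phi,J$. By (M1) and the new axioms, this number exists and is at most $d$. It is constant on $R_i$-classes, since $D_i^{r+1}$ is a Boolean combination of formulas $K_i\chi$ and $Ky_i\chi$.

**Lemma 15 (Existence Lemma).** *If $r=\mathrm{rk}_i(\Gamma)$ and $\varphi\notin T_i(\Gamma)$, then there is $\Delta\in R_i(\Gamma)$ such that*
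$$\varphi\notin\mathrm{Cn}\Big(\bigcup\{T_j(\Delta)\mid \mathrm{rk}_j(\Delta)\ge r\}\Big).$$

*Proof.* Suppose not. Derivations are finite, so by (M1) and (M2) each $\Delta\in R_i(\Gamma)$ contains $P^r(\varphi)$ for some $\Phi,J$. Therefore $\{\chi\mid K_i\chi\in\Gamma\}$ is inconsistent with the set of negations of all these formulas. Finitely many negations suffice, and (M2) lets us replace them by one, with $\varphi\in\Phi$. Thus $K_iP^r(\varphi)\in\Gamma$ for a single choice of $\Phi,J$. Since $\neg Ky_i\varphi\in\Gamma$, we obtain $D^{r+1}_i\in\Gamma$, contrary to the choice of $r$. ∎

**Proposition 16.** *If $A$ has finite depth $d$, then $\mathbb{SKY}_d$ and $\mathbb{SKYI}_d$ are strongly complete over $A$.*

*Proof.* Over the canonical skeleton, take
$$S=\{(\Gamma,c)\mid c_j\in E_{\mathrm{rk}_j(\Gamma)}\text{ for all }j\}.$$
By Lemma 6, $e\in E_d$, so $e$ is always an allowed label. Hence every $\Gamma$ occurs in $S$. For (G1), keep $c_i$ and give the other agents the label $e$.

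For (G2), let $(\Gamma,c)\in S$, $\varphi\notin T_i(\Gamma)$ and $t\in E$. Take $r$ and $\Delta$ from Lemma 15, and put $H=\{j\mid\mathrm{rk}_j(\Delta)\ge r\}$. Note that $i\in H$. Let $c'_i=c_i$, and let $c'_j=e$ for the other $j\in H$. There are two cases:

- If $r=0$, then $H=\mathbf I$, and nothing explains $\varphi$ at $(\Delta,c')$ by Lemma 14(1).
- If $r>0$, then $c_i\in\partial E_{r-1}$, so there is $b\in E_{r-1}$ with $\kappa_\varphi\cdot t\notin[b|c_i]$. Put $c'_j=b$ for $j\notin H$. This is allowed because these agents have rank at most $r-1$. By Lemma 14(2), $t$ does not explain $\varphi$ at $(\Delta,c')$.

So all worlds are good, and Lemma 13 applies to all formulas. In the case of $\mathbb{SKYI}_d$, it also shows that the model is introspective. ∎

**Proposition 17.**

1. *If $E_n\neq\emptyset$, then every $\mathbb{SKY}$-consistent formula of modal depth at most $n$ is satisfiable over $A$. So is $D^n_1$ for $\Phi=\{p,q\}$ and $J=\{1,2\}$.*
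2. *If $A$ has a stable set, then $\mathbb{SKY}$ and $\mathbb{SKYI}$ are strongly complete over $A$.*
3. *If $\mathbb{SKY}$ is strongly complete over $A$, then $A$ has a stable set.*

*Proof.* (1) Over any skeleton, let $S$ consist of the triples $(w,c,m)$ with $c_j\in E_{m_j}$ and $|m_j-m_k|\le1$ for all $j,k$. Then (G1) holds, since $w$ can be varied on its own.

Suppose that $m_i\ge1$, $\varphi\notin T_i(w)$ and $t\in E$. Choose $b\in E_{m_i-1}$ with $\kappa_\varphi\cdot t\notin[b|c_i]$. For all $j\neq i$, change $c_j$ to $b$ and $m_j$ to $m_i-1$. By Lemma 14 with $H=\{i\}$, the element $t$ does not explain $\varphi$ at the resulting world. So (G2) holds for $i$ whenever $m_i\geq1$.

One step lowers $\min_jm_j$ by at most one. Hence Lemma 13 applies at the triples with all $c_j=e$ and all $m_j=n$. The canonical skeleton now gives the first claim.

For the second claim, use the two-expert skeleton. Then $Ky_1p$ and $Ky_2q$ hold everywhere in $S$. Moreover, $\neg Ky_1q$ holds where $m_1\ge1$, and $\neg Ky_2p$ holds where $m_2\ge1$. By induction on $r$, for $i=1,2$ the formula $D^r_i$ holds wherever $m_i\ge r$.

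(2) Let $Y$ be stable, and take $S=W\times Y^{\mathbf I}$ over the canonical skeleton. The argument in (1), with $b$ chosen in $Y$, shows that all worlds are good. Apply Lemma 13.

(3) The set of formulas $K_{i_1}\cdots K_{i_k}\sigma$, with $k\ge0$ and all indices in $\{1,2\}$, holds in the two-expert skeleton. It is therefore consistent, and so holds at some world of a model over $A$. Let $U$ be the set of worlds reachable from there by $R_1$ and $R_2$. Let $Y$ be the set of all 1-explanations and 2-explanations at worlds of $U$. Then $e\in Y$.

Let $a$ be a 1-explanation at $w\in U$, and suppose that $x\in\bigcap_{b\in Y}[b|a]$. At each $v\in R_1(w)$, the formula $q$ is true and has a 2-explanation $b\in Y$. By Lemma 6, $x$ explains $q$ at $v$. Thus $w\vDash Ky_1q$, contrary to $\sigma$. So $a\in\partial Y$. The case of agent 2 is symmetric. ∎

*Proof of Theorem 9.* Parts (1) and (2) follow from Lemma 10 and Propositions 16 and 17. The inclusions in (3) follow from (M1). They are strict because an instance of $D^{d+1}_1$ is satisfiable over $C_{d+1}$, whose logic is $\mathbb{SKY}_{d+1}$. Finally, an $\mathbb{SKY}$-consistent formula of modal depth $n$ is satisfiable over $C_n$, and hence is $\mathbb{SKY}_n$-consistent. ∎

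The proof also gives a simple reading of stability: $\mathbb{SKY}$ is strongly complete over $A$ exactly when $\sigma$ can be common knowledge between the two experts in a model over $A$.

**Corollary 18.** *For a Hilbert ground, the logic of every algebra is decidable.*

*Proof.* To decide whether $\chi$ is $\mathbb{SKY}_d$-consistent, we may take $\Lambda=\mathrm{Taut}$ and test satisfiability over $C_n$. Here $n=d$ if $d$ is finite, and otherwise $n$ is the modal depth of $\chi$.

Let $\Phi$ be the set of subformulas of $\chi$. A set $Z\subseteq C_n\times\Phi$ is the restriction of an assignment iff it is closed under the following rule: from $(t_1,\psi_1),\dots,(t_k,\psi_k)$, with $k\ge0$, infer $(\max(0,t_1,\dots,t_k),\varphi)$ whenever $\psi_1,\dots,\psi_k$ classically entail $\varphi\in\Phi$. Closure is necessary because $e$ explains $\psi_1\to\cdots\to\psi_k\to\varphi$. It is sufficient because applying the rule to $Z$ with arbitrary conclusions defines an assignment extending $Z$.

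Express closure by a propositional formula $\gamma$ in fresh letters $x_{t,\varphi}$. Translate $Ky_i\varphi$ recursively as $K_i\varphi\wedge\bigvee_tK_ix_{t,\varphi}$. Then $\chi$ is satisfiable over $C_n$ iff its translation is satisfiable in an S5 model in which $\gamma$ holds everywhere. This is decidable, since multi-agent S5 with common knowledge is decidable [6]. ∎

## 4 Comparison of tautology grounds

We now allow arbitrary grounds. We first find the algebras that work for all of them, and then show that the classification can fail for weak grounds.

### 4.1 Algebras that work for every ground

Let $\langle b|a\rangle$ be the set of values $t(a,b)$ of those terms $t(x,y)$, built with $\cdot$ and $e$, in which $y$ occurs. Call a nonempty set $Y\subseteq E$ *separating* if
$$\bigcap_{b\in Y}\langle b|a\rangle=\emptyset\qquad\text{for every }a\in Y.$$
This condition mentions neither formulas nor a ground.

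**Theorem 19.** *The following are equivalent:*

1. *$A$ has a separating set.*
2. *For every ground, $\mathbb{SKY}$ and $\mathbb{SKYI}$ are strongly complete over $A$.*
3. *For $\Lambda=\mathrm{Taut}$, $\mathbb{SKY}$ is strongly complete over $A$.*

*For finite $A$, completeness suffices in (3).*

*Proof.* (1)⇒(2). Let $Y$ be separating. Over the canonical skeleton, take $S=W\times Y^{\mathbf I}$ and $\ell(t,\psi)=t$. Condition (G1) is immediate. For (G2), let $\varphi\notin T_i(w)$ and $t\in E$. Choose $b\in Y$ with $t\notin\langle b|c_i\rangle$, and relabel all agents other than $i$ with $b$. At the resulting world, every derivation of $\varphi$ uses a premise supplied by another agent, because $T_i(w)$ is closed. Its value therefore lies in $\langle b|c_i\rangle$ and differs from $t$. Now apply Lemma 13.

(2)⇒(3) is trivial.

(3)⇒(1). For $\Lambda=\mathrm{Taut}$ we claim that
$$\langle e\cdot b\,|\,e\cdot a\rangle\subseteq[b|a].\tag{$*$}$$
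In $X^{a,b}$, both $e$ and $e\cdot a$ explain all tautologies, and $e\cdot b$ explains all consequences of $q$. If $s$ and $t$ explain all tautologies, so does $s\cdot t$. If in addition $t$ explains every consequence $\chi$ of $q$, then so do $s\cdot t$ and $t\cdot s$. For the first, use the premises $q\to\chi$ and $q$. For the second, use $\top\to\chi$ and $\top$. Induction on terms gives $(*)$.

By Proposition 17(3), $A$ has a stable set $Y$. By $(*)$, the set $\{e\cdot a\mid a\in Y\}$ is separating.

For the last claim, completeness gives depth $\omega$ by Theorem 9, and a finite algebra of depth $\omega$ has a stable set. ∎

Here are two four-element algebras with separating sets:

- $\mathsf B$ consists of the subsets of $\{0,1\}$ under union, with $e=\emptyset$. The two singletons form a separating set.
- $\mathsf{RPS}$ has the elements $e,a_0,a_1,a_2$. Its operation is commutative and idempotent, $e$ is a unit, and $a_k\cdot a_{k+1}=a_{k+1}$ with indices modulo 3. The set $\{a_0,a_1,a_2\}$ is separating.

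In both cases, for each $a$ in the given set, $\langle a|a\rangle=\{a\}$ and some other member $b$ satisfies $a\notin\langle b|a\rangle$.

Recall from universal algebra that an equation is *regular* if the same variables occur on both sides (cf. [10]).

**Corollary 20.** *Let $\Sigma$ be a set of equations in $\cdot$ and $e$. If they are all regular, then for every ground $\mathbb{SKY}$ is strongly complete for the class of algebras satisfying $\Sigma$. Otherwise, for $\Lambda=\mathrm{Taut}$, the logic of this class is $\mathbb{SKY}_0$.*

*Proof.* The algebra $\mathsf B$ satisfies all regular equations. Suppose instead that a variable $y$ occurs on just one side of an equation in $\Sigma$. Substituting $e$ for the other variables gives an equation $t(y)=s$ with $s$ closed. By $(*)$, the value of $s$ lies in every $[b|a]$. So every algebra in the class has depth 0. The class is nonempty, as it contains the one-element algebra. ∎

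Thus associativity, commutativity and idempotence of application can be imposed together without changing the logic.

### 4.2 How many explanations are needed?

**Theorem 21.** *Let $n(\Lambda)$ be the least size of an algebra over which $\mathbb{SKY}$ is complete.*

1. *$3\le n(\Lambda)\le4$ for every ground, and $n(\emptyset)=3$.*
2. *$n(\mathrm{Taut})=4$. Up to isomorphism, this size is attained only by $\mathsf B$ and $\mathsf{RPS}$.*

*Proof.* (1) The upper bound follows from Theorem 19. If $\Lambda=\emptyset$, then $e$ explains nothing in the model built there over $\mathsf{RPS}$. We may delete it and distinguish one of the other three elements instead.

For the lower bound, let $\rho$ be the conjunction of $\sigma$ with
$$Ky_1(q\to p),\quad Ky_1(q\to q),\quad Ky_1((p\to p)\to p)$$
and the three formulas obtained from these by exchanging $1$ with $2$ and $p$ with $q$. The formula $K_1K_2\rho$ holds in the two-expert skeleton, so it is consistent for every ground. Suppose it holds at $w$ in a model with $|E|\le2$.

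Consider any world $u$ satisfying $K_1\rho$, such as $w$. Throughout $R_1(u)$, the formula $q$ is true and has an explanation, but there is no common one. Hence $|E|=2$, and for each $x\in E$ some $u_x\in R_1(u)$ has $X_{u_x}(q)=\{x\}$.

Let $s$ and $t$ be any 1-explanations at $u$ of $q\to q$ and of $p$. Then $s\cdot x=x$ for both $x$. Since $(q\to q)\to q$ and $p\to q$ have explanations at each $u_x$, the maps $y\mapsto y\cdot s$ and $y\mapsto y\cdot t$ are onto. The first fixes $s$, so it is the identity. Thus $s$ is the unit of $E$. Let $o$ be the other element.

- If $o\cdot o=o$, then $y\mapsto y\cdot o$ is constant, so $t$ is the unit. Every $v\in R_1(w)$ satisfies $K_2\rho$, and the symmetric argument shows that the unit explains $q$ at $v$. This contradicts $w\vDash\neg Ky_1q$.
- If $o\cdot o=s$, then $E$ is a group. Let $z$ be a 1-explanation of $q\to p$ at $u$, and choose $x$ with $z\cdot x\ne t$. Both elements of $E$ then explain $p$ at $u_x$. Applying an explanation of $p\to q$ shows that both explain $q$ there, again a contradiction.

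(2) Let $A$ be finite with a separating set $Y$, as given by Theorem 19. Write $B(a)=\langle a|a\rangle$. If $a'\in B(a)$ and $b'\in B(b)$, then $\langle b'|a'\rangle\subseteq\langle b|a\rangle$. So we may replace each $a\in Y$ by some $a'\in B(a)$ with $B(a')$ minimal under inclusion. After this replacement,
$$a\in B(u)\quad\text{whenever }a\in Y\text{ and }u\in B(a).$$

For each $a\in Y$ there is $b\in Y$ with $a\notin\langle b|a\rangle$, and necessarily $b\ne a$. Hence there is a cycle of distinct elements $a_0,\dots,a_{n-1}\in Y$, with $n\ge2$, such that
$$a_k\notin Q_k:=\langle a_{k+1}|a_k\rangle\qquad(\text{indices modulo }n).$$
The set $Q_k$ is a two-sided ideal of the subalgebra generated by $e,a_k,a_{k+1}$. It is disjoint from the subalgebra $U_k$ generated by $e,a_k$. Indeed, if $u\in Q_k\cap U_k$, then $u\cdot a_k\in Q_k\cap B(a_k)$, so $a_k\in B(u\cdot a_k)\subseteq Q_k$. In particular, no $a_k$ equals $e$.

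*Case $n=2$.* The element $c=a_0\cdot a_1$ lies in $Q_0\cap Q_1$, which avoids $e,a_0,a_1$. So $|E|\ge4$. Suppose $|E|=4$. Then $Q_0\cap Q_1=\{c\}$ is an ideal of $E$, so $c$ is a zero, and $a_1\cdot a_0=c$. Also $U_k=\{e,a_k\}$. It follows that $B(a_k)\subseteq U_k\cap Q_{k-1}=\{a_k\}$ and $e\cdot e\in U_0\cap U_1=\{e\}$. This is the table of $\mathsf B$.

*Case $n\ge3$.* Again $|E|\geq4$. Suppose $|E|=4$. Then $n=3$ and $Q_k\subseteq\{a_{k+1},a_{k+2}\}$.

If $a_2\in Q_0$, then $Q_0$ is an ideal of $E$, so $a_2\cdot a_0\in Q_0\cap Q_2\subseteq\{a_1\}$. Thus $a_1\in Q_2$, and $Q_2$ is also an ideal of $E$. But then $a_1\cdot a_2\in Q_0\cap Q_1\cap Q_2=\emptyset$, which is impossible.

By symmetry, $Q_k=\{a_{k+1}\}$ for every $k$. So $a_{k+1}$ absorbs $e$, $a_k$ and itself on both sides. Finally, $e\cdot e$ lies in every $U_k$ and therefore equals $e$. This is the table of $\mathsf{RPS}$. ∎

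### 4.3 Weak grounds

Over a weak ground, a formula can force a derivation to have a particular shape. The logic can then detect much more about the algebra.

**Theorem 22.** *Let $\Lambda$ be empty, or let it consist of all instances of $(\varphi\wedge\psi)\to\varphi$ and $(\varphi\wedge\psi)\to\psi$. Then there are continuum many logics of countable algebras, and they do not form a chain.*

*Proof.* For $N\subseteq\{1,2,\dots\}$, let $A_N$ have the domain $\mathbb N\cup\{a,g,e\}$, where $a,g,e$ are new elements. Put
$$a\cdot a=0,\quad a\cdot0=1,\quad k\cdot a=k+1\ \ (k\ge1),\quad a\cdot(n+1)=g\ \ (n\in N),$$
and let all other products be $e$. Take further distinct letters $p',q',r$. For $n\ge1$, put
$$\Theta_n=\{p\to p',\ \ p'\to\underbrace{r\to\cdots\to r}_{n}\to q,\ \ r,\ \ q\to q'\},$$
$$\chi_n=\Big(K_1Ky_2p\wedge\bigwedge_{\theta\in\Theta_n}Ky_1\theta\Big)\to Ky_1q'.$$
It suffices to show that $\chi_n$ is valid over $A_N$ iff $n\notin N$.

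Suppose that the antecedent holds at $w$. Let $x',x,t,z$ be 1-explanations of the four members of $\Theta_n$, in the displayed order. At each world of $R_1(w)$, some $y$ explains $p$. There $q'$ is true and is explained by
$$h(y)=z\cdot\big((\cdots((x\cdot(x'\cdot y))\cdot t)\cdots)\cdot t\big),$$
with $n$ occurrences of $t$.

Suppose $h(y)\neq e$. Then no subterm has the value $e$. Every product different from $e$ has a factor $a$, and $a$ is never a product. Hence $x=t=z=a$, and $x\cdot(x'\cdot y)$ is $1$ or $g$. It cannot be $g$, since $g\cdot a=e$. So $h(y)=a\cdot(n+1)$, and $n\in N$. Thus, if $n\notin N$, then $e$ is a 1-explanation of $q'$ at $w$, and $\chi_n$ is valid.

Now let $n\in N$. Take two worlds at which all letters are true, with $R_1$ total and the other relations the identity. Use the least assignments in which $a$ explains all of $\Theta_n$, while $p$ is explained by $a$ at the first world and by $e$ at the second. No conjunction is derivable, and the implications outside $\Lambda$ have letters as antecedents. So members of $\Lambda$ take part in no application. The only explanations of $q'$ are therefore $g$ at the first world and $e$ at the second. Hence $\chi_n$ fails. ∎

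## 5 Conclusions and Future work

Over a Hilbert ground, the logic of knowing why detects exactly one feature of an algebra of explanations: how far it allows knowledge of mutual dependence to be iterated. Unbounded iteration gives the original logic, and each finite bound gives one decidable extension. For every ground, the infinite supply of terms in the original completeness proof can be replaced by four explanations.

Several questions remain open. We do not know where the boundary lies between Theorems 9 and 22. Intuitionistic grounds are a natural test, since Lemma 14 relies on Boolean valuations. The axioms of $\mathbb{SKY}_d$ range over all finite $\Phi$ and $J$, and we have not determined when finitely many schemes suffice. We have also left open whether $\mathbb{SKYI}$ is complete over algebras of depth $\omega$ that have no stable set.

Finally, the conditional knowing why operator of [12, 9] can compare explanations on different parts of an agent's information set. It would be interesting to know which further features of the algebra it detects.
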